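\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Linear-Algebra Proof of Equilibrium Existence in Finite Intervention Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Park and
van der Schaar that an intervention equilibrium, in mixed actions, exists in
every finite intervention game. The theorem contains Nash's existence theorem
as a special case, and earlier proofs quote that case. Our proof quotes neither
Nash's theorem nor a fixed-point theorem. We approximate the incentive
constraints by polynomial equations $x_k^d=p_k(x)$ with $d$ large and odd.
These have a real solution because a real matrix of odd size has a real
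eigenvalue. Letting $d$ grow produces an equilibrium among the users, and the
standard compactness argument then gives an optimum for the manager.
\end{abstract}

\section{Introduction}

Users who share a resource, such as a wireless channel, often gain individually
from behavior that harms the system. Park and van der Schaar \cite{park} model
one remedy as an intervention game. A manager commits to a rule by which a
device responds to signals about the users, and the users play a Nash
equilibrium of the resulting game. An intervention equilibrium is a pair of a
rule and such a Nash equilibrium that is best for the manager. The basic
theorem of this theory \cite[Proposition~1]{park}, and the subject of this
paper, asserts that such a pair exists when there are finitely many users,
actions, and signals.

A proof has to answer two questions.
\begin{enumerate}
\item Why does some pair satisfy the incentive constraints of the users?
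\item Why is there a best pair among those that do?
\end{enumerate}
The second question has a well-known answer of a few lines: these pairs form a
compact set \cite{luo,svensson}. The difficulty lies in the first, which
\cite{park} answers by citing Nash's theorem \cite{nash50,nash51}. When the
device has one action and one signal, however, the assertion to be proved
\emph{is} Nash's theorem. A proof that does not cite away its difficulty must
therefore include the work behind that citation. In the usual treatment, this
means a combinatorial or analytic proof of Brouwer's theorem, its transfer to a
product of simplices, and a map whose fixed points are equilibria.

We replace that work by an argument about the equations
\begin{align} \label{eq:system}
x_k^d=p_k(x_1,\ldots,x_n), \qquad k=1,\ldots,n,
\end{align}
where the real polynomials $p_k$ are built from the payoffs and $d$ is an odd
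integer larger than their degrees. The power $x_k^d$ serves two purposes.
\begin{itemize}
\item It is the leading term of its equation. As a result, polynomials modulo
\eqref{eq:system} form a vector space of odd dimension $d^n$, and real
eigenvalues on this space give a real solution.
\item It acts as a penalty. As $d$ grows, it vanishes inside $(-1,1)$ and blows
up outside $[-1,1]$, so that the equations turn into the inequalities that
describe best responses.
\end{itemize}
The only facts used without proof are basic linear algebra, the existence of a
real root of a real polynomial of odd degree in one variable, and the
elementary properties of limits and compact sets in Euclidean space. The
eigenvalue step is taken from Derksen \cite{derksen}, and the use of odd-degree
equations to prove topological existence theorems is classical
\cite{behrend,knebusch}. Our contribution is the double use of $x_k^d$, which
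leads from an easy case of that theory directly to equilibrium.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:existence}
contains the whole proof. Section~\ref{sec:compare} compares it with earlier
proofs and identifies the borrowed ideas. Section~\ref{sec:conclusion} offers
closing remarks.

\section{Finite Intervention Games and Their Equilibria} \label{sec:model}

We use the model and notation of \cite{park}. Let $\mathcal{N}=\{1,\ldots,N\}$
be the set of users, and let the index $0$ stand for the manager and the
device. A \emph{finite intervention game} consists of nonempty finite action
sets $A_0,A_1,\ldots,A_N$, a nonempty finite signal set $Y$, a signal
distribution $\rho(\cdot|a)$ on $Y$ for each profile
$a\in A=\prod_{i\in\mathcal{N}}A_i$, and arbitrary payoff functions
$u_i:A_0\times A\times Y\to\mathbb{R}$ for $i=0,\ldots,N$.

Write $\Delta(X)$ for the simplex of probability distributions on a finite set
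$X$. An \emph{intervention rule} is an element $f$ of
$\mathcal{F}=\Delta(A_0)^Y$; under it, the device answers signal $y$ by action
$a_0$ with probability $f(a_0|y)$. A \emph{mixed action profile} is an element
$\alpha$ of $\mathcal{M}=\prod_{i\in\mathcal{N}}\Delta(A_i)$, and $\alpha_{-i}$
lists its components other than $\alpha_i$. We identify a pure action with the
distribution concentrated on it. The expected payoffs are
\begin{align*}
v_i(f,a)&=\sum_{y\in Y}\sum_{a_0\in A_0}u_i(a_0,a,y)\,f(a_0|y)\,\rho(y|a),\\
v_i(f,\alpha)&=\sum_{a\in A}v_i(f,a)\prod_{j\in\mathcal{N}}\alpha_j(a_j).
\end{align*}
Thus each $v_i$ is a polynomial function on the compact set
$\mathcal{F}\times\mathcal{M}$.

\begin{definition}
A pair $(f,\alpha)\in\mathcal{F}\times\mathcal{M}$ is \emph{attainable} if
\begin{align} \label{eq:ic}
v_i(f,\alpha)\geq v_i(f,\beta_i,\alpha_{-i})
\quad\text{for all $i\in\mathcal{N}$ and $\beta_i\in\Delta(A_i)$.}
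\end{align}
An \emph{intervention equilibrium} is a maximizer of $v_0$ on the set of
attainable pairs.
\end{definition}

Since $v_i$ is linear in $\alpha_i$, condition \eqref{eq:ic} holds if each
$\alpha_i$ gives positive probability only to actions $b\in A_i$ that maximize
$v_i(f,b,\alpha_{-i})$.

\section{Existence of Intervention Equilibrium} \label{sec:existence}

\begin{proposition}[Park and van der Schaar] \label{prop:existence}
An intervention equilibrium exists in every finite intervention game.
\end{proposition}

The proof rests on two lemmas about polynomials. Let
$R=\mathbb{R}[x_1,\ldots,x_n]$. Degree always means total degree.

\begin{lemma} \label{lem:odd}
If $d$ is an odd positive integer and $p_1,\ldots,p_n\in R$ have degree less
than $d$, then \eqref{eq:system} has a solution in $\mathbb{R}^n$.
\end{lemma}

\begin{IEEEproof}
Put $g_k=x_k^d-p_k$, and consider the products
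\begin{align*}
\prod_{k=1}^n g_k^{q_k}x_k^{r_k}
=\prod_{k=1}^n x_k^{dq_k+r_k}+\text{terms of lower degree},
\qquad q_k\geq0,\quad 0\leq r_k<d.
\end{align*}
Every monomial is the leading term of exactly one product, so the products form
a basis of $R$. The ideal $I=g_1R+\cdots+g_nR$ is spanned by the polynomials
obtained by multiplying a basis element by some $g_k$, and these are exactly
the basis elements with $(q_1,\ldots,q_n)\neq0$. Hence $R/I$ has dimension
$d^n$, which is odd.

Call a subspace of $R/I$ \emph{invariant} if multiplication by each variable
maps it into itself. Among the invariant subspaces of odd dimension, which
include $R/I$, choose one of least dimension and call it $W$. Fix $k$.
Multiplication by $x_k$ on $W$ has a real eigenvalue $\lambda_k$, because its
characteristic polynomial has odd degree. The kernel and the image of
multiplication by $x_k-\lambda_k$ on $W$ are invariant, since multiplications
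commute. Their dimensions add up to $\dim W$, so one of them has odd dimension
and therefore equals $W$. It is not the image, because the kernel is nonzero.
Thus $x_kz=\lambda_kz$ for all $z\in W$ and all $k$.

Now take a nonzero $z\in W$, and let $\lambda=(\lambda_1,\ldots,\lambda_n)$.
Then $g_k(\lambda)z=g_kz$, which is zero because $g_k\in I$. Hence
$g_k(\lambda)=0$ for all $k$.
\end{IEEEproof}

\begin{lemma} \label{lem:sign}
For any $p_1,\ldots,p_n\in R$, there is a point $x\in[-1,1]^n$ such that
$x_k=\sgn p_k(x)$ whenever $p_k(x)\neq0$.
\end{lemma}

\begin{IEEEproof}
Choose $D\geq0$ and $C\geq1$ such that each $p_k$ has degree at most $D$ and
the absolute values of its coefficients sum to at most $C$. For each odd $d>D$,
Lemma~\ref{lem:odd} gives a solution $x^{(d)}$ of \eqref{eq:system}. Put
$M_d=\max\{1,|x_1^{(d)}|,\ldots,|x_n^{(d)}|\}$. By \eqref{eq:system} we have
$M_d^d\leq CM_d^D$, so $M_d\leq C^{1/(d-D)}\to1$. Hence a subsequence of
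$x^{(d)}$ converges to some $x\in[-1,1]^n$. Along it, $x_k^{(d)}$ is the real
$d$th root of a number that tends to $p_k(x)$. If $p_k(x)\neq0$, this root
tends to $\sgn p_k(x)$.
\end{IEEEproof}

To apply Lemma~\ref{lem:sign}, we give each action a weight between $0$ and $2$
and compare its rescaled payoff with the total weight of its user.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:existence}]
Fix any $f\in\mathcal{F}$. Take a variable $x_{ib}$ for each $i\in\mathcal{N}$
and $b\in A_i$, and define the polynomials
\begin{align*}
w_i(b)=1+x_{ib},\qquad
s_i=\sum_{b\in A_i}w_i(b),\qquad
h_{ib}=\sum_{a\in A:\,a_i=b}v_i(f,a)
\prod_{j\in\mathcal{N}\setminus\{i\}}w_j(a_j).
\end{align*}
Choose $\epsilon>0$ such that $\epsilon|h_{ib}|<1$ for all $i$ and $b$ whenever
all the variables lie in $[-1,1]$. Apply Lemma~\ref{lem:sign} to
\begin{align*}
p_{ib}=1+\epsilon h_{ib}-s_i,
\end{align*}
and evaluate everything at the resulting point, where all weights are
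nonnegative.

If $p_{ib}>0$, then $s_i\geq w_i(b)=2$, which gives $p_{ib}<0$, a
contradiction. If $p_{ib}<0$, then $w_i(b)=0$. Therefore
\begin{align*}
s_i\geq1+\epsilon h_{ib}\quad\text{for all $b\in A_i$, with equality if
$w_i(b)>0$.}
\end{align*}
In particular $s_i>0$, and $\alpha_i(b)=w_i(b)/s_i$ defines a mixed action that
uses only maximizers of $b\mapsto h_{ib}$. Since
$h_{ib}=v_i(f,b,\alpha_{-i})\prod_{j\neq i}s_j$, these actions also maximize
$v_i(f,b,\alpha_{-i})$. Thus $(f,\alpha)$ is attainable.

The set of attainable pairs is therefore nonempty. It is compact, because it is
defined in $\mathcal{F}\times\mathcal{M}$ by the weak inequalities
\eqref{eq:ic} between continuous functions. The continuous function $v_0$
attains a maximum on it, and any maximizer is an intervention equilibrium.
\end{IEEEproof}

\section{Comparison with Existing Proofs} \label{sec:compare}

The proof in \cite{park} quotes Nash's theorem, shows that the equilibrium
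correspondence is upper hemi-continuous, and deduces that the value of a rule
to the manager is upper semi-continuous. The shortest earlier argument known to
us also quotes Nash's theorem, but maximizes over rules and profiles jointly.
This is standard for problems with equilibrium constraints
\cite{luo,svensson}; see also \cite[Theorem~3.4]{lasluisa}. The last paragraph
of our proof is that argument. We claim no novelty for it, and a reader who
takes Nash's theorem for granted needs nothing more. Our simplification
concerns the complete proof, with the cited existence theorem written out, and
the comparisons below are made on that basis.

The usual elementary route is combinatorial. Full accounts are given in
\cite{jiang}, through Sperner's lemma, and in \cite{lyu}, through Scarf's
theorem. One constructs arbitrarily fine triangulations or ordered grids,
establishes how their cells meet, and counts labeled cells modulo two. One then
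derives a labeling from a continuous map and takes a limit to obtain Brouwer's
theorem on a simplex. Finally, one transfers that theorem to a product of
simplices and checks that the fixed points of Nash's map are equilibria. Our
proof also has a parity step, a limit, and a check of best responses. Its
parity step, however, needs no geometric construction or boundary cases: the
objects counted are the $d^n$ monomials with all exponents below $d$. The
labeling and the transfer between domains have no counterpart beyond the
division by $s_i$.

Analytic proofs of Brouwer's theorem \cite{milnor,rogers,krylov} avoid
triangulations. They rely instead on integrals of Jacobian determinants,
together with the change-of-variables formula or the divergence theorem, and
on approximation by smooth maps. The passage to games comes on top of this.
The proof above uses no derivative or integral. It needs no smoothing either,
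since the payoffs of a finite game are already polynomials.

Path-following proofs \cite{lemke,wilson} work directly with the game, and our
use of unnormalized weights follows their complementarity formulations. They
first treat nondegenerate games and require a further argument for the others.
Lemma~\ref{lem:odd} needs no such distinction, because the dimension of $R/I$
is $d^n$ for all values of the coefficients. A proof of Nash's theorem free of
fixed-point theorems, path following, and algebraic topology was sought in
\cite{stein} by a different method; a note attached to that paper reports an
error in its argument.

The closest earlier work is algebraic. It is classical that $n$ real forms of
odd degree in $n+1$ variables have a common nontrivial real zero
\cite{behrend}; see \cite[Corollary~4.13]{goel}. Lemma~\ref{lem:odd} follows
from this by homogenization, so its statement is not new. Results of this kind
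yield the Borsuk--Ulam theorem and then Brouwer's theorem
\cite{knebusch,goel}, and so an algebraic route to Nash's theorem has long been
available. That route passes through general systems of odd degree, polynomial
approximation, and two topological theorems. We need only the systems
\eqref{eq:system}, whose leading terms make a basis visible at once. The
dimension count for such systems, and the reading of solutions as eigenvalues
of multiplication, are standard \cite[Ch.~2]{cox}; for real points of
finite-dimensional algebras, see also \cite{storch}. The kernel-and-image
argument is the one Derksen \cite{derksen} uses to find a common eigenvector of
commuting operators.

Lastly, the statement of Lemma~\ref{lem:sign} is the case of the
Hartman--Stampacchia theorem on variational inequalities \cite{hartman} in
which the map is polynomial and the domain is a cube. The fixed-point content
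of Proposition~\ref{prop:existence} is thus contained in our two lemmas, where
it is proved in full. Replacing constraints by a penalty is also a familiar
device. What we have not found in the literature is the choice of a penalty that
makes the penalized equations solvable by a dimension count, or the resulting
proof of equilibrium existence.

\section{Conclusion and Future Research} \label{sec:conclusion}

We have derived the existence of an intervention equilibrium in every finite
intervention game from real eigenvalues in odd dimension and from compactness.
No condition on the payoffs or the signal distributions is needed. Taking $A_0$
and $Y$ to be singletons, we obtain a proof of Nash's theorem for all finite
games as well. The argument does not provide an efficient algorithm, since its
matrices have size $d^n$ with $n=\sum_{i\in\mathcal{N}}|A_i|$. It would be
interesting to know which equilibria arise as limits of solutions of
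\eqref{eq:system}, and whether the same dimension count gives a short proof of
Wilson's theorem \cite{wilson} that a generic finite game has an odd number of
equilibria.

\end{document}
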